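# Fixed priors for mixture estimation and other noncompact models: uniform posterior concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Default Bayesian analyses of mixtures often let the data choose the prior. We show that this is never needed for uniform consistency. In any dominated model with i.i.d. observations, a parameter with values in a separable metric space has a uniformly consistent estimator if and only if it has a uniformly consistent posterior under some fixed proper prior. No compactness, entropy or Kullback–Leibler condition is required. The posterior keeps the rate of the estimator when the error probabilities of the latter are summable, and otherwise loses at most a logarithmic factor in the sample size. For Hellinger density estimation in affine-invariant models, the prior can instead be chosen invariant. For mixtures whose components form an affine-invariant Vapnik–Chervonenkis family, one invariant prior gives the rate $\sqrt{\log n/n}$ uniformly over the mixtures of each fixed order, and asymptotically does not overestimate that order. The priors come from a limiting construction and are not given in closed form.

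**Keywords:** Noninformative prior, mixture of distributions, data-dependent prior, uniform consistency, posterior concentration, right Haar measure.

## 1. Introduction

Choosing a default prior for a mixture

$$\sum_{j=1}^k p_j\,\varphi_j(x),\qquad \sum_{j=1}^k p_j=1, \tag{1}$$

is a long-standing difficulty. Grazian and Robert (2015, 2018) found that Jeffreys priors lead to improper posteriors in most configurations. They proposed a hierarchical substitute and asked for a new way of building noninformative procedures. Mengersen and Robert (1996) and Kamary, Lee and Robert (2018) place an improper prior on a global location and scale only. Richardson and Green (1997) calibrate the prior on the range of the data. Wasserman (2000) showed that, in some mixture models, second-order correct coverage can only be obtained with data-dependent priors.

A proper posterior is only a first requirement. If a prior presupposes nothing about the parameters, a given sample size should buy a given accuracy wherever they lie. Let $\psi(\theta)$ be the quantity of interest, with values in a separable metric space $(E,\rho)$. We say that the posterior *concentrates uniformly at rate* $\varepsilon_n$ when

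$$\sup_{\theta\in\Theta}\ \mathbb E_\theta\,\Pi\big(\theta':\rho(\psi(\theta'),\psi(\theta))>\varepsilon_n\mid X^{(n)}\big)\longrightarrow0, \tag{2}$$

and that it is *uniformly consistent* when (2) holds for some $\varepsilon_n\to0$. Estimators with such guarantees exist for mixtures with unrestricted parameters (Ashtiani et al., 2020; Lecestre, 2023). We ask whether a prior depending on neither the data nor $n$ can match them, and we answer the question for arbitrary dominated models.

Existing theory does not settle this. Doob (1949) obtains consistency outside a prior null set. Schwartz (1965) and her successors, most recently Bariletto and Walker (2026) for Gaussian mixtures, work at a fixed density in the Kullback–Leibler support. Priors with optimal rates have been built on nets under entropy conditions (Ghosal, Ghosh and van der Vaart, 2000; Hoffmann, Rousseau and Schmidt-Hieber, 2015). A location-scale model, however, contains infinitely many disjoint Hellinger balls of equal radius, and no proper prior gives them all a mass bounded away from zero. Baraud and Birgé (2020) obtain robust guarantees by replacing the likelihood. Closest in spirit are Müller and Norets (2016) and Duanmu, Roy and Smith (2023), who prove that coverage-inducing priors exist for a single experiment with a finite or compact parameter space.

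Our construction starts from a prior and keeps adding mass at the parameter values where the posterior behaves badly. A Bayes risk for the quadratic scoring rule shows that the total mass added is finite. The exhaustion argument is that of Bishop and Phelps (1963) and Ekeland (1974). To our knowledge, its use to control a posterior at all parameter values and all sample sizes is new.

Section 2 shows that the usual hierarchical priors for mixtures are not uniformly consistent. Section 3 contains the general results. Section 4 gives their invariant version and applies it to mixtures. Section 5 comments on implementation and Section 6 concludes.

## 2. Hierarchical priors for mixture models

Consider univariate normal components $\varphi_{\theta_j}$, with $\theta_j=(\mu_j,\sigma_j)$. Most default priors have the following form.

**(H)** Given a hyperparameter $\xi$, the $\theta_j$ are i.i.d. from a law $H_\xi$ and independent of the weights, and $\mu_j$ has a unimodal density. The hyperparameter is either a function of the data or has a prior leading to a proper posterior.

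This covers the conjugate priors, the prior of Richardson and Green (1997), and the hierarchical prior of Grazian and Robert (2015).

**Lemma 2.1.** *There is $c>0$ such that, for every $k\ge4$, every $n$ and every prior satisfying* (H),
$$\sup_f\ \mathbb E_f\,\Pi\big(g:\|g-f\|_1>c\mid X_1,\dots,X_n\big)=1,$$
*where $f$ ranges over the normal mixtures with at most $k$ components.*

*Proof.* Let $u=\frac14\varphi_{(-2,1)}+\frac14\varphi_{(2,1)}$, $u_L=u(\cdot-L)$ and $f_L=u+u_L$. The overlap $\int\min(u,\varphi_\theta)$ tends to $0$ as $\theta$ leaves the compact subsets of $\mathbb R\times(0,\infty)$. Since $u$ is not a multiple of a normal density,
$$3c:=\inf_{p\in[0,1],\,\theta}\|u-p\varphi_\theta\|_1>0 .$$
Choose a compact set $N_0\subset[-R,R]\times(0,\infty)$ outside which the overlap is at most $c/k$, and let $N_L$ be its translate by $L$ in the mean. Call a component *near* $0$ (or near $L$) when $p_j\ge c/k$ and $\theta_j\in N_0$ (or $N_L$).

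Suppose $\|g-f_L\|_1\le c$, and let $g_0$ be the part of $g$ made of the components near $0$. Then
$$|u-g_0|\le|g-f_L|+\min(u,g-g_0)+\min(g_0,u_L),$$
so $\|u-g_0\|_1\le2c+o(1)$ as $L\to\infty$, uniformly in $g$. For large $L$, the mixture $g$ therefore has two components near $0$, and likewise two near $L$.

By unimodality, one of $N_0,N_L$, say $N(\xi)$, has $H_\xi$-probability at most $2R/(L-2R)$. Suppose that all observations lie within $M$ of $\{0,L\}$. Condition on $\xi$, the weights and all components but the $j$th, and assume that these include one near $0$ and one near $L$.

The likelihood is then $\prod_i\{y_i+p_j\varphi_{\theta_j}(X_i)\}$, where the $y_i$ exceed a positive constant free of $L$. It is always at least $\prod_i y_i$. For $\theta_j\in N(\xi)$ it is at most $C\prod_iy_i$, with $C$ free of $L$. The conditional posterior probability of $\theta_j\in N(\xi)$ is thus at most $2CR/(L-2R)$.

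Summing over $j$ bounds the posterior probability of $\|g-f_L\|_1\le c$ by $2kCR/(L-2R)$. Let $L\to\infty$, and then $M\to\infty$. ∎

## 3. Uniform concentration of posterior distributions

### 3.1 Correction of a prior by confidence regions

Consider countably many experiments, indexed by $i$, with a common parameter space $\Theta$. Experiment $i$ has a jointly measurable likelihood $\ell_i(x|\theta)$ with respect to a $\sigma$-finite measure $\lambda_i$. Let $0\le b_i\le\ell_i$ be jointly measurable. For a finite measure $\pi$ on $\Theta$, of total mass $|\pi|$, put
$$m_i^\pi=\int\ell_i(\cdot|\theta)\,\pi(d\theta),\qquad v_i^\pi=\int b_i(\cdot|\theta)\,\pi(d\theta),\qquad r_i^\pi=v_i^\pi/m_i^\pi,$$
with $r_i^\pi=0$ where $m_i^\pi\in\{0,\infty\}$. Given weights $w_i>0$, put
$$\alpha_i(\theta)=\int b_i(x|\theta)\,\lambda_i(dx),\qquad \Delta(\theta)=\sum_iw_i\,\alpha_i(\theta).$$

The main case is $b_i(x|\theta)=\ell_i(x|\theta)\mathbb I\{\theta\notin C_i(x)\}$, where $C_i$ is a confidence region. Then $\alpha_i(\theta)$ is the frequentist probability that the region misses $\theta$, and $r_i^\pi(x)$ is the posterior probability of its complement. The next theorem bounds the second quantity in terms of the first at every $\theta$.

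**Theorem 3.1.** *Suppose that $\Delta$ is finite everywhere. Let $\pi_0$ be a finite measure, possibly zero, with $\int\Delta\,d\pi_0<\infty$. Let $\eta>0$ and $\gamma>4\eta^{-1}\int\Delta\,d\pi_0$. There is a discrete measure $\sigma\ge0$ with $|\sigma|\le\gamma$ such that $\pi=\pi_0+\sigma$ satisfies, for every $\theta\in\Theta$:*

1. *$0<m_i^\pi<\infty$ almost surely under $\theta$, for all $i$;*
2. *the bound*
$$\sum_iw_i\,\mathbb E_\theta\big[(r_i^\pi)^2\big]\le4\Delta(\theta)+\eta. \tag{3}$$

When $\pi_0=0$, only discrete measures occur and measurability in $\theta$ is not needed.

*Proof.* **An auxiliary decision problem.** For measurable functions $a=(a_i)$ with values in $[0,1]$, define the nonnegative risk
$$R(\theta,a)=\sum_iw_i\int\big\{a_i^2\,\ell_i(\cdot|\theta)+2(1-a_i)\,b_i(\cdot|\theta)\big\}\,d\lambda_i .$$
For $0\le v\le m$, the function $a\mapsto a^2m+2(1-a)v$ is minimized at $a=v/m$. Hence $r^\pi=(r_i^\pi)$ minimizes $\int R(\theta,a)\,\pi(d\theta)$, and the minimum is
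$$\Phi(\pi)=\sum_iw_i\int\min_{a\in[0,1]}\big\{a^2m_i^\pi+2(1-a)v_i^\pi\big\}\,d\lambda_i .$$
Taking $a=0$ gives $0\le\Phi(\pi)\le2\int\Delta\,d\pi$. The integrand is continuous and nondecreasing in $(m,v)$. By monotone convergence, $\Phi$ is continuous along increasing sequences of measures with a finite limit.

For $s>0$, evaluating $\Phi(\pi+s\delta_\theta)$ at its own minimizer gives
$$\Phi(\pi+s\delta_\theta)\ \ge\ \Phi(\pi)+sR(\theta,r^{\pi+s\delta_\theta})\ \ge\ \Phi(\pi)+s\sum_iw_i\,\mathbb E_\theta\big[(r_i^{\pi+s\delta_\theta})^2\big]. \tag{4}$$
For measures that integrate $\Delta$, set $G(\pi)=4\int\Delta\,d\pi-\Phi(\pi)$, so that
$$2\int\Delta\,d\pi\le G(\pi)\le4\int\Delta\,d\pi. \tag{5}$$

**Construction.** A dominated family has a countable subfamily with the same null sets (Halmos and Savage, 1949). Take such a subfamily for each $i$. Let $\sigma_0$ give positive mass to each of the corresponding parameter values, with masses so small that $\pi_1=\pi_0+\sigma_0$ satisfies
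$$|\sigma_0|+4\eta^{-1}\int\Delta\,d\pi_1\le\gamma .$$
For any finite $\pi\ge\pi_1$, the set $\{m_i^\pi=0\}$ is null under each of these values, and hence under all $\theta$. Since $m_i^\pi$ is integrable, the first claim holds for any such $\pi$.

Given $\pi_t$, call a finitely supported measure $\tau\ge0$ *allowed* when
$$G(\pi_t+\tau)+\eta|\tau|\le G(\pi_t).$$
The zero measure is allowed, and allowed masses are at most $G(\pi_t)/\eta$. Choose an allowed $\sigma_t$ whose mass is at least half the supremum of the allowed masses, and set $\pi_{t+1}=\pi_t+\sigma_t$. Telescoping and (5) give
$$\eta\sum_{t\ge1}|\sigma_t|\le G(\pi_1),\qquad \sup_t\int\Delta\,d\pi_t\le G(\pi_1)/2 .$$
Thus $\sigma=\sum_{t\ge0}\sigma_t$ has mass at most $\gamma$, and $\pi=\pi_0+\sigma$ integrates $\Delta$. Moreover, $G(\pi_t+s\delta_\theta)\to G(\pi+s\delta_\theta)$ for all $s\ge0$ and all $\theta$.

**The bound.** Suppose that $G(\pi+s\delta_\theta)+\eta s<G(\pi)$ for some $\theta$ and some $s>0$. Then $s\delta_\theta$ is allowed at every large $t$, so $|\sigma_t|\ge s/2$ at every large $t$. This contradicts summability. Therefore
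$$\Phi(\pi+s\delta_\theta)-\Phi(\pi)\le s\{4\Delta(\theta)+\eta\}\qquad\text{for all }\theta\text{ and }s>0 .$$
Combine this with (4), divide by $s$ and let $s\downarrow0$. Since $r_i^{\pi+s\delta_\theta}\to r_i^\pi$ wherever $0<m_i^\pi<\infty$, Fatou's lemma gives (3). ∎

### 3.2 Consistency and rates

We now index the experiments by $n$ and let $\psi:\Theta\to E$ be measurable. A nonzero finite measure is identified with the prior obtained by normalizing it.

**Theorem 3.2.** *Let $\pi_0$ be any proper prior and let $\gamma>0$. Suppose that estimators $T_n$ satisfy*
$$\sup_\theta P_\theta\{\rho(T_n,\psi(\theta))>\varepsilon_n\}\le\alpha_n .$$

*(a) For any sequence of dominated experiments, if $\sum_n\alpha_n<\infty$, there is a discrete $\sigma$ with $|\sigma|\le\gamma$ such that the posterior derived from $\pi_0+\sigma$ concentrates uniformly at rate $2\varepsilon_n$.*

*(b) For i.i.d. observations from a dominated model, if $\alpha_n\le1/4$ for large $n$, the same holds at rate $6\varepsilon_{n'}$, where $n'=\lfloor n/\lceil16\log n\rceil\rfloor$.*

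*Consequently, in a dominated i.i.d. model, $\psi$ has a uniformly consistent estimator if and only if its posterior is uniformly consistent under some proper prior.*

*Proof.* (a) Let $C_n=\{\theta:\rho(T_n,\psi(\theta))\le\varepsilon_n\}$. Choose $w_n\to\infty$ with $A=\sum w_n\alpha_n<\infty$, so that $\Delta\le A$. Theorem 3.1, with any $\eta>4A/\gamma$, gives
$$\sup_\theta\mathbb E_\theta\, r_n^\pi\le\{(4A+\eta)/w_n\}^{1/2}.$$
When $\theta\in C_n$, every $\theta'\in C_n$ satisfies $\rho(\psi(\theta'),\psi(\theta))\le2\varepsilon_n$. The supremum in (2), at rate $2\varepsilon_n$, is therefore at most $\{(4A+\eta)/w_n\}^{1/2}+\alpha_n$.

(b) We use the majority device of Nemirovsky and Yudin (1983). Compute $T_{n'}$ on $B=\lceil16\log n\rceil$ disjoint blocks. By Hoeffding's inequality, more than half of the estimates lie within $\varepsilon_{n'}$ of $\psi(\theta)$, except with probability $e^{-B/8}\le n^{-2}$. On this event, some estimate lies within $2\varepsilon_{n'}$ of more than half of the estimates, and any such estimate lies within $3\varepsilon_{n'}$ of $\psi(\theta)$. Select the first one and apply (a).

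A uniformly consistent estimator satisfies the hypothesis of (b) for some $\varepsilon_n\to0$. Conversely, suppose that (2) holds with $0<\varepsilon_n\to0$. Let $T_n$ be the first point of a dense sequence in $E$ whose ball of radius $2\varepsilon_n$ has posterior probability above $1/2$. If the ball of radius $\varepsilon_n$ around $\psi(\theta)$ has posterior probability above $1/2$, this point exists and lies within $3\varepsilon_n$ of $\psi(\theta)$. ∎

Since $\gamma$ is arbitrary, the priors with these properties are dense in total variation. The next examples show that summability cannot be weakened in (a), and that some loss is unavoidable in (b).

**Example 3.1.** Let $0<\alpha_n\le1/2$ with $\sum\alpha_n=\infty$. Let $\Theta$ be the set of finite words over the positive integers, with the discrete metric. In experiment $n$, one observes $\theta$ with probability $1-\alpha_n$, and otherwise the word $\theta n$ obtained by appending $n$. The observation estimates $\theta$ with error probability $\alpha_n$.

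Any proper prior $\pi$ has an atom $\theta$. Since $\sum_n\pi(\theta n)\le1$, we have $\pi(\theta n)/\alpha_n\to0$ along a subsequence. When $\theta n$ is true, it is observed with probability at least $1/2$, and its posterior probability is then at most $\pi(\theta n)/\{\alpha_n\pi(\theta)\}$. No proper prior is uniformly consistent.

**Example 3.2.** Let $X_i\sim\mathcal N(\theta,1)$ with $\Theta=\mathbb Q$, where the minimax rate is $n^{-1/2}$. Suppose that a proper prior $\pi$ on $\Theta$ satisfies (2) with $\varepsilon_n=\frac13\sqrt{\log\log n/n}$. Take an atom $\theta_0$ and a true value $\theta\in[\theta_0+2\varepsilon_n,\theta_0+3\varepsilon_n]$.

With probability tending to one, $|\bar X-\theta_0|\le4\varepsilon_n$ and $J_n=[\theta_0+\varepsilon_n,\theta_0+4\varepsilon_n]$ has posterior probability above $1/2$. This forces
$$\pi(J_n)\ge\pi(\theta_0)e^{-8n\varepsilon_n^2}=\pi(\theta_0)(\log n)^{-8/9}.$$
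For $n=25^j$ and large $j$, these intervals are disjoint and the lower bounds have an infinite sum. No such prior exists.

### 3.3 Nested models

Let the observations be i.i.d. with a Lebesgue density on $\mathbb R^d$, and write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The dependence of (3) on $\theta$ lets one prior serve an increasing sequence of models.

**Theorem 3.3.** *Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be sets of densities, and let $\varepsilon_{n,j}=O(n^{-\beta_j})$ with $\beta_j>0$. Suppose that, for every $j$ and $a>0$, there are a constant $C$ and $\mathcal F_j$-valued estimators $T_n$ with*
$$\sup_{f\in\mathcal F_j}P_f\{h(T_n,f)>C\varepsilon_{n,j}\}\le n^{-a},\qquad n\ge2 .$$
*Then there are a proper prior on $\bigcup_j\mathcal F_j$ and constants $C_j$ such that, for every $j$,*
$$\sup_{f\in\mathcal F_j}\mathbb E_f\,\Pi\big(g\notin\mathcal F_j\ \text{ or }\ h(g,f)>C_j\varepsilon_{n,j}\mid X_1,\dots,X_n\big)\longrightarrow0. \tag{6}$$

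*Proof.* We may assume $1\ge\beta_1\ge\beta_2\ge\cdots$. Define
$$e_1=1,\qquad e_j=1+(e_{j-1}+1)/\beta_j,\qquad a_j=e_j+j+2 .$$
Let $T_{n,j}$ be the estimator for $\mathcal F_j$ with exponent $a_j$, and let $s_{n,j}=C\varepsilon_{n,j}$ be its error bound. Following the comparison scheme of Lepski (1991), put
$$A_{n,j}=\{h(T_{n,j},T_{n,l})\le s_{n,j}+s_{n,l}\ \text{ for all }l>j\}.$$
Define the region $C_{n,j}$ as $\{g\in\mathcal F_j:h(g,T_{n,j})\le s_{n,j}\}$ on $A_{n,j}$, and as the whole model otherwise. Give it weight $w_{n,j}=n^{e_j}$.

Let $\Theta$ consist of $\mathcal F_1$ and, for each $l\ge2$, the $f\in\mathcal F_l$ with $\tau:=h(f,\mathcal F_{l-1})>0$. We bound $\Delta$ at such an $f$.

- For $j\ge l$, we have $\alpha_{n,j}(f)\le n^{-a_j}$.
- For $j<l$, the events $A_{n,j}$ and $\{h(T_{n,l},f)\le s_{n,l}\}$ together imply $\tau\le s_{n,j}+2s_{n,l}\le K_ln^{-\beta_l}$, for a constant $K_l$. Hence $\alpha_{n,j}(f)\le n^{-a_l}\le n^{-a_j}$ once $n>(K_l/\tau)^{1/\beta_l}$.

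Since $\sum_{j\ge1}\sum_{n\ge2}n^{-j-2}\le1$, we have $\Delta\le1$ on $\mathcal F_1$, and otherwise
$$\Delta(f)\le1+l\,(K_l/\tau)^{(e_{l-1}+1)/\beta_l}=1+l\,(K_l/\tau)^{e_l-1}. \tag{7}$$
Apply Theorem 3.1 on $\Theta$, with $\pi_0=0$ and $\eta=1$.

Fix $j$, $n$ and $f\in\mathcal F_j$. If $h(f,\mathcal F_{j-1})<1/n$, replace $f$ by an element of $\mathcal F_{j-1}$ within $1/n$ of it, and repeat. This ends at some $f'\in\mathcal F_l$, $l\le j$, with $h(f,f')\le j/n$ and either $l=1$ or $h(f',\mathcal F_{l-1})\ge1/n$. By (3) and (7),
$$\mathbb E_{f'}\big[(r^\pi_{n,j})^2\big]\le n^{-e_j}\{4\Delta(f')+1\}=O(1/n),$$
with a constant depending only on $j$. The laws of the sample under $f$ and $f'$ differ in total variation by at most $\sqrt n\,h(f,f')\le j/\sqrt n$. Hence $\mathbb E_f\,r_{n,j}^\pi\to0$ uniformly on $\mathcal F_j$. The posterior is defined almost surely under $f$, because $\Theta$ is dense in $\bigcup_j\mathcal F_j$.

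Finally, except with probability $\sum_{l\ge j}n^{-a_l}\to0$, we have $h(T_{n,l},f)\le s_{n,l}$ for all $l\ge j$. Then $A_{n,j}$ holds, and $C_{n,j}\subset\{g\in\mathcal F_j:h(g,f)\le2s_{n,j}\}$. This proves (6). ∎

## 4. A noninformative alternative to data-dependent priors

### 4.1 Invariant priors

A proper prior favours some origin and some units of measurement. We now remove this feature. For an invertible affine map $a(x)=Mx+\mu$ of $\mathbb R^d$, let $a\cdot f$ be the density of $a(X)$ when $X\sim f$. The right Haar measure of the affine group is $\varrho(da)=|\det M|^{-d}\,dM\,d\mu$.

By an *invariant prior* we mean a measure $\varrho\otimes\pi$ on pairs $(a,f)$, with $\pi$ finite, where the observations have density $a\cdot f$. For $d=1$, $\varrho$ is the usual improper prior on a global location and scale, extended to reflections. The hierarchical prior of Grazian and Robert (2015) has this form.

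For a sample $x$ of size $n\ge d+1$, let $A_x$ be the affine map sending the vertices of a fixed simplex to $x_1,\dots,x_{d+1}$. It is invertible almost everywhere. Put $U(x)=(A_x^{-1}x_i)_{i>d+1}$. The next lemma is a form of a classical property of right Haar priors (Hora and Buehler, 1966).

**Lemma 4.1.** *Let $f\sim\pi/|\pi|$, and let $Z$ be an i.i.d. sample of size $n\ge d+1$ from $f$. For almost every $x$ such that the density of $U(Z)$ is positive at $U(x)$, the posterior derived from $\varrho\otimes\pi$ is proper. If a region satisfies $C(ax)=a\cdot C(x)$, the posterior probability of its complement is*
$$\Pr\{f\notin C(Z)\mid U(Z)=U(x)\}.$$

*Proof.* The data are $X=aZ$, so $A_X=aA_Z$ and $U(X)=U(Z)$. By right invariance of $\varrho$, the joint measure of $(A_X,f,Z)$ is proportional to the product of $\varrho$ and the law of $(f,Z)$. Off a null set, $x\mapsto(A_x,U(x))$ is a diffeomorphism. The marginal measure of $X$ is therefore $\sigma$-finite, and the conditional law of $(f,Z)$ given $X=x$ is its conditional law given $U(Z)=U(x)$. The events $\{a\cdot f\notin C(X)\}$ and $\{f\notin C(Z)\}$ coincide. ∎

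**Theorem 4.1.** *For density estimation in Hellinger distance from i.i.d. observations, suppose that the models are stable under invertible affine maps. Then Theorem 3.2(a,b) holds with an invariant prior $\varrho\otimes(\pi_0+\sigma)$, and Theorem 3.3 holds with an invariant prior, the rates being evaluated at $n-d-1$. For every $n\ge d+1$, the posterior is proper almost surely under every density in the model.*

*Proof.* Replace each estimator used to define the regions in those proofs by
$$T_n'(x)=A_x\cdot T_{n-d-1}(U(x)).$$
Given the first $d+1$ observations, $U(X)$ is an i.i.d. sample from $A_X^{-1}\cdot f$, which lies in the same model as $f$. Since $h$ is affine invariant, $T_n'$ has the uniform guarantees of $T_{n-d-1}$. Also $T'_n(ax)=a\cdot T'_n(x)$, so all the regions are equivariant. For the first few $n\ge d+1$, take the whole model as the region.

Apply Theorem 3.1 to the experiments in which only $U$ is observed, shifting the index of the weights by $d+1$. Let $\ell_i(\cdot|f)$ be the density of $U(X)$, and let $b_i(\cdot|f)$ be the density of the measure $P_f\{U(X)\in\cdot\,,\ f\notin C_i(X)\}$. Then $\alpha_i(f)$ is the noncoverage probability of $C_i$.

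By Lemma 4.1, the posterior under $\varrho\otimes\pi$ is proper, and it gives probability $r_i^\pi(U(x))$ to the complement of $C_i(x)$. The rest of both proofs is unchanged. ∎

### 4.2 Mixtures with all parameters unknown

Let $\mathcal K$ be a family of densities on $\mathbb R^d$ that is stable under invertible affine maps. Let $\mathcal F_k$ be the set of mixtures (1) of at most $k$ members of $\mathcal K$. We say that $\mathcal K$ has *index* $V\ge1$ when the sets
$$\{(x,y):y<c\,\varphi(x)\},\qquad c\ge0,\ \varphi\in\mathcal K,$$
have Vapnik–Chervonenkis (VC) dimension at most $V$.

Families of sets definable from polynomials, exponentials and inequalities have finite VC dimension (Wilkie, 1996; Laskowski, 1992). The index is therefore finite for multivariate normal and Student components. It is also finite for the location-scale families generated by Laplace, logistic, Gumbel, uniform and gamma densities. Degrees of freedom and shape parameters may be unknown, and the Fisher information need not exist.

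The estimator we need is a simple relative of the $\rho$-estimators of Baraud, Birgé and Sart (2017), for which Lecestre (2023) proves bounds of the following type. We give a proof for completeness, using the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**Lemma 4.2.** *Suppose that $\mathcal K$ has index $V$. For $n\ge2$ and $a>0$, there is an $\mathcal F_k$-valued estimator $T$ such that, with $C$ an absolute constant,*
$$\sup_{f\in\mathcal F_k}P_f\{h^2(T,f)>C(kV+a)\log n/n\}\le n^{-a}.$$

*Proof.* Since $h^2\le2$, we may assume $k\le n$. Let $\mathcal D$ be a countable dense subset of $\mathcal F_k$. By continuity of $f\mapsto P_f$ in total variation, it suffices to treat $f\in\mathcal D$. Put
$$t_{g,f}=\frac{g-f}{g+f},\qquad D(g,f)=\int\frac{(g-f)^2}{g+f}\ \ge h^2(g,f),$$
with $0/0=0$. Write $P$ for expectation under $f$ and $P_n$ for the sample average. Then $Pt_{g,f}=-D(g,f)/2$ and $Pt_{g,f}^2\le D(g,f)$.

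Fix $2n$ points $x_i$ with $f(x_i)>0$. For each component of $g$, record which of the inequalities
$$p_j\varphi_j(x_i)>\frac{l\,f(x_i)}{2nk},\qquad i\le2n,\quad 1\le l\le4n^2k,$$
hold. By Sauer's lemma there are at most $N=(8n^3k+1)^{kV}$ records. If $g$ and $g'$ have the same record, then at each $x_i$ the ratios $g/f$ and $g'/f$ either both exceed $2n$ or differ by at most $1/(2n)$. In both cases $|t_{g,f}-t_{g',f}|\le1/n$. Hence each of the classes $\{t_{g,f}\}$ and $\{t_{g,f}^2\}$, $g\in\mathcal D$, has a uniform $2/n$-net of size at most $N$ on these points.

Let $s$ range over either class, let $\kappa=1/10$, and set
$$S=n\sup_s\{P_ns-Ps-\kappa(P_ns^2+Ps^2)\}.$$
Take an independent sample $X_i'$ and independent random signs $\epsilon_i$. Jensen's inequality and symmetry give
$$\mathbb Ee^{\kappa S}\le\mathbb E\sup_s\exp\Big(\kappa\sum_i\epsilon_i\{s(X_i)-s(X'_i)\}-\kappa^2\sum_i\{s(X_i)^2+s(X'_i)^2\}\Big)\le Ne^{5\kappa}.$$
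Indeed, passing to the net changes the exponent by at most $5\kappa$. For a fixed $s$, the expectation over the signs is at most $1$, because $\cosh z\le e^{z^2/2}$.

Thus, with probability at least $1-n^{-a}$, both classes satisfy
$$P_ns-Ps\le\kappa(P_ns^2+Ps^2)+\zeta,\qquad \zeta=\{10\log(2Nn^a)+5\}/n .$$
Write $t=t_{g,f}$. Taking $s=t^2$ and using $t^4\le t^2$ gives $P_nt^2\le\frac{11}9Pt^2+\frac{10}9\zeta$. Taking $s=t$ then gives
$$P_nt_{g,f}\le-\tfrac5{18}D(g,f)+\tfrac{10}9\zeta .$$

Let $T$ be the first $f'\in\mathcal D$ such that $P_nt_{g,f'}<0$ for all $g\in\mathcal D$ with $D(g,f')>4\zeta$, and a fixed element if there is none. On the above event, $f$ qualifies. Since $t_{T,f}=-t_{f,T}$, we must have $D(T,f)\le4\zeta$. ∎

**Theorem 4.2.** *The priors below are invariant, and their posteriors are almost surely proper under the model for $n\ge d+1$.*

*(a) Number of components known. Suppose that $\mathcal K$ has index $V$. For any $k$, any invariant prior $\varrho\otimes\pi_0$ on $\mathcal F_k$ and any $\gamma>0$, there is $\sigma$ with $|\sigma|\le\gamma$ such that the posterior derived from $\varrho\otimes(\pi_0+\sigma)$ concentrates uniformly on $\mathcal F_k$ at Hellinger rate $C\sqrt{kV\log n/n}$, with $C$ absolute.*

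*(b) Number of components unknown. Suppose that $\mathcal K$ has finite index. There are one prior on $\bigcup_k\mathcal F_k$ and constants $C_k$ such that, for every $k$,*
$$\sup_{f\in\mathcal F_k}\mathbb E_f\,\Pi\big(g\notin\mathcal F_k\ \text{ or }\ h(g,f)>C_k\sqrt{\log n/n}\ \big|\ X_1,\dots,X_n\big)\longrightarrow0 .$$

*(c) Arbitrary location-scale components. If $\mathcal K$ consists of the affine images of any one density $\varphi$, then (a) holds with uniform consistency in place of the rate, with no condition on the index.*

*Proof.* By Theorem 4.1, it suffices to supply estimators. For (a), use Lemma 4.2 with $a=2$ in Theorem 3.2(a). For (b), Lemma 4.2 gives the hypothesis of Theorem 3.3.

For (c), fix $\tau>0$ and a histogram density $\varphi_\tau$, with finitely many boxes, such that $\|\varphi-\varphi_\tau\|_1\le\tau$. Each $f\in\mathcal F_k$ is within $\tau$ in $L^1$ of a mixture of $k$ affine images of $\varphi_\tau$. For two such mixtures $g,g'$, the set $\{g>g'\}$ is a Boolean combination of a bounded number of half-spaces. These sets therefore form a VC class, of dimension $V_\tau$ say.

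The minimum distance estimator of Yatracos (1985) then has expected $L^1$ error at most $3\tau+O(\sqrt{V_\tau/n})$, uniformly in $f$ (Devroye and Lugosi, 2001, Chapters 4 and 6). Letting $\tau\to0$ slowly gives a uniformly consistent estimator, also in Hellinger distance, and Theorem 3.2(b) applies. ∎

Part (a) repairs the hierarchical prior of Grazian and Robert (2015). For $k\ge4$ that prior is not uniformly consistent, by Lemma 2.1, but it becomes so after an arbitrarily small invariant correction.

Part (b) gives a uniform version of the conservativeness in the number of components sought by Grazian and Robert (2018). It also shows that the posterior probability of $\mathcal F_k\setminus\mathcal F_{k-1}$ tends to one, uniformly over the $f\in\mathcal F_k$ with $h(f,\mathcal F_{k-1})>C_k\sqrt{\log n/n}$.

A standard Fano argument shows that the logarithm in these rates belongs to the estimation problem.

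**Lemma 4.3.** *Let $k\ge2$. Suppose that $\mathcal K$ contains a bounded density $\varphi$, bounded away from zero on some cube, with $\int\log(1+|x|)\varphi(x)\,dx<\infty$. There is $c>0$ such that, for large $n$, every estimator $T$, possibly randomized, satisfies*
$$\sup_{f\in\mathcal F_k}P_f\{h(T,f)\ge c\sqrt{\log n/n}\}\ge1/2 .$$

*Proof.* After an affine change, the cube is $Q=[-1,2]^d$. Put $w=\kappa\log n/n$ and $s=w^{1/d}$, where $\kappa>0$ will be small. Take a grid $x_1,\dots,x_M$ of mesh $Rs$ in $[0,1]^d$, so that $M\asymp1/w$ for fixed $R$. Define
$$\varphi_l(x)=w^{-1}\varphi\big((x-x_l)/s\big),\qquad f_l=(1-w)\varphi+w\varphi_l .$$
For a large fixed $R$ and $l\ne m$, we have $w\|\varphi\|_2^2\le\|f_l-f_m\|_2^2\le2w\|\varphi\|_2^2$. Since $f_l\le2\|\varphi\|_\infty$, it follows that $h^2(f_l,f_m)\ge c'w$.

Let $\bar f$ and $\bar\varphi$ be the averages over $l$. Write $\mathrm{KL}(f_l,\bar f)=\int J(f_l,\bar f)$, where $J(y,z)=y\log(y/z)-y+z$. On $Q$, the bound $J(y,z)\le(y-z)^2/z$ gives a contribution $O(w)$. Off $Q$, convexity and homogeneity of $J$ give
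$$J(f_l,\bar f)\le wJ(\varphi_l,\bar\varphi)\le w(\varphi_l\log M+\bar\varphi).$$
The moment condition gives $\int_{Q^c}\varphi_l=O(1/\log M)$, so this contribution is also $O(w)$. For small $\kappa$ and large $n$, we have $n\,\mathrm{KL}(f_l,\bar f)+\log2\le\frac12\log M$, and Fano's inequality concludes. ∎

A posterior draw is a randomized estimator. For these components and each fixed $k\ge2$, the rates in Theorem 4.2(a,b) therefore have the exact minimax order in $n$.

## 5. Implementation features

Each step of the construction in Theorem 3.1 adds finitely many atoms, but it requires a search over $\Theta$ and the evaluation of infinite sums. We claim no bound on its computational cost.

The atoms can be avoided in Theorem 3.2 when $\Theta$ is an open Euclidean set and the sampling laws are continuous in total variation. Apply Theorem 3.1 with $\pi_0$ and the uniform laws on rational balls in $\Theta$ as the parameter values, averaging $\ell_i$ and $b_i$ accordingly. The correction then has a Lebesgue density. The left side of (3) is bounded by one constant on average over every such ball. Its partial sums are continuous in $\theta$, so the same bound holds at every $\theta$.

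## 6. Conclusion

In a dominated i.i.d. model, whatever can be estimated consistently and uniformly can also be learned uniformly by Bayes' theorem from one fixed prior. For location-scale mixtures, this prior can be free of any origin and unit. For components of finite index, it can also be conservative in the number of components, and it attains the minimax rate under the conditions of Lemma 4.3. Data-dependent priors are thus not needed for these purposes. This is compatible with Wasserman (2000), whose result concerns the coverage of credible sets, on which we make no claim.

Two questions remain. The worst-case price of fixing the prior in an i.i.d. model, measured as a factor on the sample size, lies between the orders $\log\log n$ and $\log n$, and we do not know its exact value. It would also be useful to find corrections explicit enough for posterior simulation.
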